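# Distributionally Robust Risk in Multi-Agent Rendezvous with Time-Varying Link Weights: A Doubly Exponential Size Threshold at Small Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk certificates for noisy multi-agent rendezvous treat an uncertain link weight as an unknown constant. We instead let each weight follow an arbitrary state-independent schedule within relative distance $\alpha$ of its nominal value. We assume that the delay times the largest weighted degree is below an absolute constant, which includes zero delay. For small $\alpha$ and every connected undirected graph with $n$ agents, we prove that each agent's variance is at most $Cn^{\exp(-\kappa_1/\alpha)}$ times its nominal value. For every $\alpha\in(0,1/2]$, we construct networks in which this ratio is at least $C^{-1}n^{\exp(-\kappa_2/\alpha)}$. Here $C,\kappa_1,\kappa_2$ are absolute constants. Thus no size-independent ambiguity radius exists, however small the fluctuations are. Yet the amplification stays bounded until the team has $\exp\exp\Theta(1/\alpha)$ agents. We derive corresponding bounds on the distributionally robust cascading risk, with an extra factor $\sqrt{\log n}$ in the upper bound. A semidefinite description of the uncertainty cannot give these results, because it permits an exponent at least of order $\alpha^2$.

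## I. Introduction

Agents that negotiate a meeting time over a noisy, delayed network never agree exactly. Risk analysis asks how far one agent may stray, especially when another is already known to have failed [1]–[3]. The answer depends on the link weights, which are seldom known precisely.

Pandey and Motee [1] turn bounds on the weights into an ambiguity set of Gaussian laws and maximize the risk over that set. At zero delay, a relative error $\alpha$ on every link increases each variance by at most $1/(1-\alpha)$, whatever the graph. This makes the guarantee scalable. It also requires the unknown weights to stay fixed, whereas fading and motion change them continually.

We ask whether the guarantee survives such changes. Spectral quantities do not settle this. At zero delay, the largest covariance eigenvalue still grows by at most $1/(1-\alpha)$, but a well-connected agent may have a variance far below that eigenvalue. The question is whether small fluctuations can take away its advantage.

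### Our Contributions

All results assume state-independent weights and a delay that is small relative to the inverse of the largest degree.

- For small $\alpha$, we bound the amplification of every agent's variance by $Cn^{\exp(-\kappa_1/\alpha)}$. There is no condition on the connected topology or on the speed of the fluctuations (Theorem 1). Risk bounds follow (Theorem 2).
- We show that this exponent is sharp up to the value of $\kappa_1$. Arbitrarily small periodic fluctuations can make the cascading risk exceed its worst value over constant weights by a power of $n$ (Theorem 3).
- We show that relaxing the link-wise bounds to a semidefinite interval raises the exponent to at least order $\alpha^2$ (Proposition 2).

### Relation to Prior Work

The analysis in [1] covers arbitrary constant errors at zero delay and uniform rescaling at positive delay. It lists arbitrary weight variations as future work. The risk results in [2], [3] concern fixed graphs, and [4] gives moment formulas for a prescribed Markov switching law.

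At zero delay, our problem concerns variable-speed random walks among time-dependent conductances. Gaussian estimates for these walks are stable on $\mathbb Z^d$ [5], but they rely on regular geometry. The counterexamples in [6]–[8] use discrete-time or constant-speed walks, whose invariant measure depends on the weights. Here it is uniform at all times. For abstract symmetric forms, rough time dependence is known to destroy maximal regularity [9].

Several of our tools have precedents. Nonlinear test functions for positive solutions go back to Nash and Moser [10], [11]. Controlling absolute flux through entropy dissipation is used in [13] for the localization of electrical flows, a problem introduced in [12]. Our lower bound uses diamond graphs [14], small biases that accumulate on a branching graph as in [15], and heavy vertices that hold a walk until a scheduled time as in [8]. The main new tool is Proposition 1, which controls absolute flux with only a doubly logarithmic loss in the time horizon.

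## II. Preliminaries and Notation

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. Constants in $O(\cdot)$ are also absolute. The Euclidean norm is $\|\cdot\|$, the basis vectors are $e_j$, and $\mu=\mathbf 1_n/n$. Vector inequalities are entrywise.

*Spectral Graph Theory:* A link $e=\{i,k\}$ has nominal weight $\omega_e=\omega_{ik}>0$. The nominal Laplacian is $L_0$, its smallest positive eigenvalue is $\lambda_2$, and the degrees are $d_i=\sum_k\omega_{ik}$, with maximum $d_{\max}$.

**Assumption 1.** The graph is undirected and connected, with $n\ge3$ agents.

After orienting the links, define
$$\nabla_e\phi=\phi_i-\phi_k,\qquad \mathcal E(\phi)=\sum_e\omega_e(\nabla_e\phi)^2,\qquad \|u\|_*=\sup_{\mathcal E(\phi)\le1}\langle u,\phi\rangle .$$
In particular, $\|e_j-\mu\|_*^2=(L_0^\dagger)_{jj}$.

A *grounded* network has one extra link, of weight at most $d_{\max}$, to a vertex at which all vectors vanish. This link is included in its Laplacian, its degrees and $\mathcal E$.

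*Convexity:* The Bregman remainder of a function $F$ is
$$B_F(r';r)=F(r')-F(r)-F'(r)(r'-r).$$

## III. Problem Formulation

We study the rendezvous model of [1] with a time-dependent Laplacian:
$$\mathrm dx_t=-L(t)\,x_{t-\tau}\,\mathrm dt+b\,\mathrm dw_t,\qquad y_t=\big(I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^\top\big)x_t. \tag{1}$$
Here $b>0$, $\tau\ge0$, and $w_t$ is a standard Brownian motion in $\mathbb R^n$.

**Definition 1.** Let $0<\alpha\le1/2$. A *schedule* is a family of deterministic measurable weights $\omega_e(t)$, $t\in\mathbb R$, such that
$$(1-\alpha)\omega_e\le\omega_e(t)\le(1+\alpha)\omega_e. \tag{2}$$

**Assumption 2.** We have $\tau d_{\max}\le\gamma_0$, where $\gamma_0\in(0,1/36]$ is an absolute constant fixed in the proof of Lemma 5.

When the network is started in the remote past, the observable at time zero has a law $\mathcal N(0,\Sigma)$. Shifting the schedule covers every other observation time. The ambiguity set $\mathcal M_\alpha$ consists of all these laws. We write $y_j$ for agent $j$'s observable, $\sigma_j^2=\Sigma_{jj}$ for its variance, and $\sigma_{0,j}^2$ for its nominal variance.

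Following [1], fix a tolerance $c\ge0$ and an alarm level $\bar\delta\ge c$. The single-agent and cascading risks are
$$\mathcal R^j=\Big(\sup_{\mathcal M_\alpha}\mathbb E|y_j|-c\Big)_+,\qquad 
\mathcal R^j_i=\Big(\sup_{\mathcal M_\alpha}\mathbb E\big[\,|y_j|\;\big|\;|y_i|>\bar\delta\,\big]-c\Big)_+ .$$
Let $\mathcal R^j_{i,\mathrm{const}}$ be the cascading risk when only constant schedules are allowed.

**Problem Statement:** Determine how large $\sigma_j^2/\sigma_{0,j}^2$ can be in terms of $n$ and $\alpha$, and find the effect on these risks.

Section IV collects basic estimates. Sections V and VI give the upper bounds, and Sections VII and VIII show their sharpness. Proofs are in the Appendix.

## IV. Preliminary Results

### A. Steady-State Statistics of Observables

Variances are computed from the adjoint equation
$$\dot u(t+\tau)=-L(-t)\,u(t)\quad(t\ge0),\qquad u(t)=u(0)\quad(0\le t\le\tau). \tag{3}$$
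We set $u=0$ for $t<0$ and write $u^+(t)=u(t+\tau)$. Time reversal preserves (2), so in connection with (3) we denote the reversed weights again by $\omega_e(t)$.

**Lemma 1.** The law $\mathcal N(0,\Sigma)$ exists for every schedule. If $p$ solves (3) with $p(0)=e_j-\mu$, then
$$\sigma_j^2=b^2\int_0^\infty\|p(t)\|^2\,\mathrm dt .$$

For a constant Laplacian $L$, the covariance on an eigenspace with eigenvalue $\lambda>0$ is $b^2\cos(\lambda\tau)/[2\lambda(1-\sin\lambda\tau)]$ [2]. Assumption 2 then gives $\frac{b^2}2L^\dagger\preceq\Sigma\preceq b^2L^\dagger$. Every *constant* schedule therefore satisfies
$$\sigma_j^2\asymp\sigma_{0,j}^2\asymp b^2(L_0^\dagger)_{jj}. \tag{4}$$

### B. Energy and Positivity

Define
$$V(t)=\|u^+(t)\|^2+\frac1{4\tau}\int_{t-\tau}^t(s-t+\tau)\,\mathcal E(u(s))\,\mathrm ds,$$
with the integral term omitted if $\tau=0$.

**Lemma 2.** Let $u$ solve (3) on the original or a grounded network.

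(a) We have $\dot V\le-\frac12\mathcal E(u)$, and
$$\int_0^\infty\mathcal E(u)\le2\|u(0)\|^2,\qquad \int_0^\infty t\,\mathcal E(u)\le4\int_0^\infty\|u\|^2 .$$

(b) If $u(0)\ge0$, then $0\le u(s)\le2u(t)$ for $t-2\tau\le s\le t$. The total mass $\sum_iu_i(t)$ is nonincreasing, and $V(t)\le2\|u(t)\|^2$ for $t\ge\tau$.

### C. Conditional Expectation

**Lemma 3.** Every centered Gaussian pair with $\sigma_i>0$ satisfies
$$\sqrt{2/\pi}\,\sigma_j\le\mathbb E\big[\,|y_j|\;\big|\;|y_i|>\bar\delta\,\big]\le\sigma_j\big(2+\bar\delta/\sigma_i\big).$$

## V. Quantifying Distributional Ambiguity

Equation (3) transports mass along links. A constant weight error acts on the net amount that crosses a link. A varying weight can favor one direction during every exchange, so it acts on the *gross* amount. The next result bounds gross transport for nonnegative solutions. Put
$$A(t)=\|u^+(t)\|_*^2+tV(t).$$

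**Proposition 1 (Gross Flux Bound).** There are absolute constants $N_0,\kappa_0>0$ with the following property. Under Assumptions 1 and 2, let $u\ge0$ solve (3) on a grounded network. Suppose that
$$N\ge N_0,\qquad \alpha\log N\le\kappa_0,\qquad t_0>0,\qquad 2\tau\le t_0<t_1\le e^Nt_0 .$$
Then, with all integrals over $[t_0,t_1]$,
$$A(t_1)+\int\|u\|^2+\mathcal E\Big(\int u\Big)+\frac1{\log^2N}\sum_e\omega_e\Big(\int|\nabla_eu|\Big)^2\lesssim A(t_0).$$

The energy inequality and Cauchy–Schwarz lose a factor $N$ in the gross-flux term. Proposition 1 loses only $\log^2N$. We may therefore take $N=e^{\kappa_0/\alpha}$ and pay a constant factor per window. Only an interval of length $2\log n$ in logarithmic time has to be covered, which gives our main result.

**Theorem 1.** There are absolute constants $\alpha_0,\kappa_1>0$ such that, under Assumptions 1 and 2 and for $\alpha\le\alpha_0$, every schedule and every agent satisfy
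$$\frac{\sigma_{0,j}^2}{\log n}\lesssim\sigma_j^2\lesssim n^{\eta_+}\sigma_{0,j}^2,\qquad \eta_+=e^{-\kappa_1/\alpha}.$$

The bound does not depend on the spectral gap or on ratios between nominal weights.

## VI. Distributionally Robust Risk of Cascading Failures

By (4) and Lemma 3, constant errors give $\mathcal R^j_{i,\mathrm{const}}\lesssim\sigma_{0,j}(1+\bar\delta/\sigma_{0,i})$. Theorem 1 extends this certificate to all schedules.

**Theorem 2.** Under the hypotheses of Theorem 1, for all $i\ne j$,
$$\mathcal R^j\lesssim n^{\eta_+/2}\sigma_{0,j},\qquad 
\mathcal R^j_i\lesssim n^{\eta_+/2}\sigma_{0,j}\Big(1+\frac{\bar\delta\sqrt{\log n}}{\sigma_{0,i}}\Big).$$

The only network data needed are $n$ and the nominal variances of the two agents.

## VII. Fundamental Limits

### A. Link-Wise Fluctuations

The power of $n$ cannot be removed for any positive fluctuation level.

**Theorem 3.** There is an absolute constant $\kappa_2$ with the following property. For every $\tau\ge0$, $\alpha\in(0,1/2]$ and $n\ge3$, there are a network satisfying Assumptions 1 and 2, an agent $j$, and a periodic piecewise-constant schedule such that
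$$\sigma_j^2\gtrsim n^{\eta_-}\sigma_{0,j}^2,\qquad\eta_-=e^{-\kappa_2/\alpha}.$$
Given $b,c,\bar\delta$, the network can be chosen so that, for every $i\ne j$,
$$\mathcal R^j_i\gtrsim n^{\eta_-/2}\sigma_{0,j}\gtrsim n^{\eta_-/2}\,\mathcal R^j_{i,\mathrm{const}}.$$

Theorems 1 and 3 together locate the size at which amplification begins.

**Corollary 1.** Fix $\tau\ge0$ and a sufficiently large absolute constant $C_*$. Let $n_*(\alpha)$ be the smallest size at which $\sigma_j^2>C_*\sigma_{0,j}^2$ is possible under Assumptions 1 and 2. Then
$$\log\log n_*(\alpha)\asymp1/\alpha\qquad(\alpha\to0).$$

### B. Semidefinite Fluctuations

Proposition 3 of [1] passes from link-wise bounds to a semidefinite interval of the form
$$(1-\alpha)L_0\preceq L(t)\preceq(1+\alpha)L_0. \tag{5}$$
For constant weights at zero delay, this leaves the worst variance unchanged. For varying weights, it changes the order of the exponent.

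**Proposition 2.** There is an absolute constant $\kappa_3>0$ with the following property. For $\tau=0$, each $\alpha\in(0,1/2]$ and all sufficiently large $n$, some graph Laplacians $L_0,L(t)$ satisfying (5) give
$$\sigma_j^2\ge n^{\kappa_3\alpha^2}\sigma_{0,j}^2$$
for some agent $j$.

Hence no argument that uses only (5) can prove Theorem 1.

## VIII. Special Graph Topologies

The networks in Theorem 3 are built from diamond graphs. Let $D_0$ be a single unit-weight link. Form $D_H$ from two parallel branches, each made of two copies of $D_{H-1}$ in series.

The height of a vertex is its distance from the bottom pole, and ranges from $0$ to $2^H$. There are $2^H$ links between consecutive heights. Every vertex other than the poles has equally many upward and downward links. Attach an *entry link* of weight $2^H$ from an outside vertex $o$ to the bottom pole.

With nominal weights, a walk at height $h$ reaches $o$ before height $h+1$ with probability $1/(h+2)$. The sum of these probabilities diverges. An arbitrarily small perturbation, tailored to the starting vertex, makes it converge.

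**Lemma 4.** Let $k$ be a vertex at height $h<2^H$, and let $s(h)$ be the number of ones in the binary expansion of $h$. Each weight can be multiplied by $1-\alpha$ or $1+\alpha$ so that the walk from $k$:

1. takes its first step upward with probability at least $1/2$;
2. reaches $o$ before height $h+1$ with probability at most
$$\varphi_h=\frac1{h+2}\Big(\frac{2-2\alpha}{2-\alpha}\Big)^{s(h)}.$$

Moreover, $\sum_{h\ge0}\varphi_h\le4/\alpha$.

A schedule cannot observe the walk. We get around this by replacing vertices with clusters of rapidly increasing size, so that each cluster releases its mass at a predictable time.

## IX. Conclusion

At small delay, time-varying link errors of relative size $\alpha$ amplify an agent's variance by $n^{\exp(-\Theta(1/\alpha))}$ in the worst case, up to constant factors, as $\alpha\to0$. The size-independent guarantee for constant weights is therefore lost, but only in doubly exponentially large teams.

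The absolute constants are not optimized, so we make no numerical claim at a particular level such as $\alpha=5\%$. It remains open whether Theorem 1 extends to delays near the stability boundary, and whether the factor $\sqrt{\log n}$ in Theorem 2 can be removed.

## References

[1] V. Pandey and N. Motee, "Distributionally robust cascading risk in multi-agent rendezvous: Extended analysis of parameter-induced ambiguity," arXiv:2511.20914.

[2] C. Somarakis, Y. Ghaedsharaf, and N. Motee, "Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity," arXiv:1801.06856.

[3] G. Liu, V. Pandey, C. Somarakis, and N. Motee, "Incremental risk assessment for cascading failures in large-scale multi-agent systems," arXiv:2604.06024.

[4] S. H. Cen, V. Srivastava, and N. E. Leonard, "Robustness and centrality in Markov-switching networks," arXiv:2606.25888.

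[5] T. Delmotte and J.-D. Deuschel, "On estimating the derivatives of symmetric diffusions in stationary random environment, with applications to $\nabla\phi$ interface model," *Probab. Theory Related Fields*, 2005.

[6] R. Huang and T. Kumagai, "Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances," arXiv:1506.02193.

[7] G. Amir, I. Benjamini, O. Gurel-Gurevich, and G. Kozma, "Random walk in changing environment," arXiv:1504.04870.

[8] R. Li and J. Park, "Recurrence and transience of random walks in monotonically changing environments," arXiv:2609.28848.

[9] S. Fackler, "J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms," arXiv:1601.08012.

[10] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 1958.

[11] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, 1964.

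[12] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *SODA*, 2018.

[13] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[14] I. Newman and Y. Rabinovich, "A lower bound on the distortion of embedding planar metrics into Euclidean space," *Discrete Comput. Geom.*, 2003.

[15] J. Ding and Y. Peres, "Sensitivity of mixing times," arXiv:1304.0244.

## Appendix

### Proofs of Lemmas 1–3

*Lemma 2.* The case $\tau=0$ is standard, so let $\tau>0$. The largest nominal eigenvalue $\lambda$ is at most $4d_{\max}$, so $\tau\lambda\le1/9$. Equation (3) gives
$$\mathcal E(u^+-u)^{1/2}\le\tfrac32\lambda\int_{t-\tau}^t\mathcal E(u)^{1/2}.$$
Hence
$$\frac{\mathrm d}{\mathrm dt}\|u^+\|^2\le-\mathcal E(u)+3\,\mathcal E(u)^{1/2}\mathcal E(u^+-u)^{1/2}\le-\tfrac34\mathcal E(u)+\frac1{4\tau}\int_{t-\tau}^t\mathcal E(u).$$
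This proves $\dot V\le-\frac12\mathcal E(u)$. We also have
$$V(0)=\|u(0)\|^2,\qquad V\le\|u^+\|^2+\frac1{36\tau}\int_{t-\tau}^t\|u\|^2.$$
Integrating the bound on $\dot V$ against $1$ and against $t$ proves (a).

For (b), proceed by steps of length $\tau$. The claim $0\le u(s)\le2u(t)$ is clear for $t\le\tau$. Assume it up to time $t-\tau$, and let $M$ be the maximum of $u_i$ on $[t-2\tau,t]$. On $[t-3\tau,t-\tau]$ we have $u\ge0$ and $u_i\le2M$. Integrating (3) from the maximizing time gives
$$u_i(t)\ge M-6\tau d_iM\ge M/2.$$
This proves the claim. Mass can only leave through the ground link. Finally, the claim gives $V\le2\|u^+\|^2$, so $V(t)\le V(t-\tau)\le2\|u(t)\|^2$.

*Lemma 1.* Start (1) from zero history at time $-T$, and let $p$ solve (3) with $p(0)\perp\mathbf 1_n$. In the product rule for $p(-s)^\top x_s$, the two drift integrals cancel. Thus
$$p(0)^\top x_0=b\int_{-T}^0p(-s)^\top\mathrm dw_s.$$
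Since $p(t)\perp\mathbf 1_n$, Lemma 2(a) and connectivity give $p\in L^2$. Let $T\to\infty$.

*Lemma 3.* Write $y_j=\rho(\sigma_j/\sigma_i)y_i+z$, where $\rho$ is the correlation and $z$ is a centered Gaussian independent of $y_i$. Then $\mathbb E[|y_j|\mid y_i]$ is nondecreasing in $|y_i|$, which gives the lower bound. The upper bound follows from $\mathbb E|z|\le\sigma_j$ and $\mathbb E[|y_i|\mid|y_i|>\bar\delta]\le\bar\delta+\sigma_i$. ∎

### An Entropy Inequality with Delay

For $\nu>0$ and $r\ge0$, let
$$\Lambda_\nu(r)=\frac{r^2}{r+\nu}.$$
Then $0\le\Lambda_\nu'\le1$ and $\Lambda_\nu''(r)=2\nu^2/(r+\nu)^3$. Until the end of the proof of Proposition 1, unmarked integrals are over $[t_0,t_1]$. On a link, a hat denotes the larger of the two endpoint values.

**Lemma 5.** Let $u\ge0$ solve (3), and let $t_0>0$ satisfy $t_0\ge2\tau$. Fix an agent $i$. Let $F=\Lambda_{\nu(t)}$ with $\nu(t)=\nu_0/t$ and $\nu_0>0$. Let $W\ge0$ be nondecreasing and zero before $t_0$. Then
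$$\begin{aligned}\frac1{64}\int W\sum_k\omega_{ik}F''(\hat u)(u_k-u_i)^2\le{}&\int W\sum_k\omega_{ik}(t)\,[F(u_k)-F(u_i)]\\&-\int WF'(u_i^+)\,\dot u_i^++2d_i\int[W(t)-W(t-\tau)]\,u_i^+ .\end{aligned} \tag{6}$$

*Proof.* Put $X_k=u_k+\nu$, $X=X_i$ and $X^+=u_i^++\nu$. Direct calculation gives
$$B_F(u_k;u_i^+)=\frac{\nu^2(X_k-X^+)^2}{(X^+)^2X_k}\ge\nu^2\big(X_k^{-1/2}-(X^+)^{-1/2}\big)^2. \tag{7}$$
Define
$$q=B_F(u_i;u_i^+),\qquad G=d_iq+\sum_k\omega_{ik}B_F(u_k;u_i^+).$$
By Lemma 2(b), $q\le|u_i-u_i^+|\le u_i^+$. By (7) and the triangle inequality,
$$G\ge\frac{\nu^2}2\sum_k\omega_{ik}\big(X_k^{-1/2}-X^{-1/2}\big)^2\ge\frac1{16}\sum_k\omega_{ik}F''(\hat u)(u_k-u_i)^2. \tag{8}$$
By (3), the first two terms on the right of (6) sum to
$$\int W\sum_k\omega_{ik}(t)\,[B_F(u_k;u_i^+)-q]\ge\int W\big(\tfrac12G-2d_iq\big). \tag{9}$$

We claim that $q(t)\lesssim\int_{t-\tau}^tG$. Let $t'$ be the first time in $[t-\tau,t]$ at which $u_i^+(t')-u_i(t)=X(t)$, and let $t'=t$ if there is none. Set $\Delta=u_i^+(t')-u_i(t)$, so that $|\Delta|\le X(t)$.

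In both cases, (7) and $X\le2X^+$ give
$$q(t)\lesssim\nu(t)^2\Delta^2/X(t)^3.$$
For $s\in[t-\tau,t']$ we have $\nu(s)\asymp\nu(t)$, $X^+(s)\asymp X(t)$ and $X(s)\lesssim X(t)$. Moreover,
$$\Delta=\int_{t-\tau}^{t'}\sum_k\omega_{ik}(s)\,(X_k-X)(s)\,\mathrm ds .$$
This identity first gives
$$\int_{t-\tau}^{t'}\sum_k\omega_{ik}(X_k+X)\lesssim X(t).$$
Now write $X_k-X=(X_k-X^+)+(X^+-X)$ in the same identity. Cauchy–Schwarz and (7) give
$$\Delta^2\lesssim\frac{X(t)^3}{\nu(t)^2}\int_{t-\tau}^tG,$$
which proves the claim.

Multiply the claim by $W(t-\tau)$ and integrate. Since $W$ is nondecreasing,
$$d_i\int Wq\le C\tau d_i\int WG+d_i\int[W(t)-W(t-\tau)]\,u_i^+$$
for an absolute constant $C$. Fix $\gamma_0$ so small that $C\tau d_i\le1/8$. Then (8) and (9) give (6). ∎

### Proof of Proposition 1

By continuity, we may assume that $u$ is positive at every agent. Write $A=A(t_0)$ and define
$$S(t)=\int_{t_0}^tu,\qquad m=S(t_1),\qquad I=\int\|u\|^2,\qquad E=\mathcal E(m),$$
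$$\Phi_e=\int|\nabla_eu|,\qquad P=\sum_e\omega_e\Phi_e^2\ge E.$$
Set $\epsilon=N^{-4}$, $\theta=1/(8\log N)$ and $\beta=\alpha/\theta$. Then $\beta\le8\kappa_0$, and we take $\kappa_0\le1/8$. By Lemma 2(b), $\|u^+\|\asymp\|u\|$ on the window.

**Step 1: Linear estimates.** For every $\phi$, equation (3) gives
$$\langle u^+(t_0)-u^+(t),\phi\rangle=\int_{t_0}^t\sum_e\omega_e(s)\,\nabla_eu\,\nabla_e\phi\,\mathrm ds .$$
Take $t=t_1$ and $\phi=m$. Then $E+\langle u^+(t_1),m\rangle\le\sqrt E(\sqrt A+\alpha\sqrt P)$, so
$$E+\langle u^+(t_1),m\rangle\lesssim A+\alpha^2P. \tag{10}$$
The same identity also gives
$$\|u^+(t_1)\|_*\le\sqrt A+\sqrt E+\alpha\sqrt P,\qquad\sup_{t_0\le t\le t_1}\langle u^+(t),m\rangle\lesssim A+P. \tag{11}$$
By Lemma 2,
$$t_1V(t_1)+\int t\,\mathcal E(u)\lesssim A+I. \tag{12}$$

**Step 2: Removing extreme values.** For each link, call a time

- *low* if $t\hat u\le\epsilon\hat m$;
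- *good* if $\epsilon\hat m<t\hat u\le\hat m$ and $\hat S\ge\epsilon\hat m$;
- *exceptional* otherwise.

We have $\int\hat u\le2\hat m$ and $\int_{\{\hat S<\epsilon\hat m\}}\hat u\le2\epsilon\hat m$. Hence the exceptional times have measure at most $4$ with respect to $\mathrm dt/t$.

For the low times, apply (6) with $W=m_i$ on the window and $\nu=\epsilon m_i/t$, and sum over agents.

The function $m_i\Lambda'_{\epsilon m_i/t}(r)$ is $2$-Lipschitz in $m_i$. Thus, in the first term on the right of (6), the two endpoint contributions of a link sum to at most $2\omega_e(t)|\nabla_em||\nabla_eu|$. This also holds on the ground link, where one endpoint has $m=0$. The first term is therefore $O(P)$.

We have $\Lambda_\nu(r)\le r$ and $|\partial_t\Lambda_{\nu(t)}(r)|\le r/t$. Integration by parts and (11) bound the other two terms by $O(N(A+P))$.

At a low time, $\hat m\Lambda''_{\epsilon\hat m/t}(\hat u)\ge t/(4\epsilon)$. Hence
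$$\sum_e\omega_e\int_{\mathrm{low}}t\,(\nabla_eu)^2\lesssim\epsilon N(A+P).$$
Let $\Phi_e'$ be the part of $\Phi_e$ from low and exceptional times, and put $P'=\sum_e\omega_e(\Phi'_e)^2$. Cauchy–Schwarz and (12) give
$$P'\lesssim A+I+N^{-2}P.$$

For the good times, define
$$Q_e=\int_{\mathrm{good}}\frac{\hat S}{\hat u}(\nabla_eu)^2,\qquad Q=\sum_e\omega_eQ_e,\qquad Y=A+I+\theta Q<\infty .$$
At good times for $\{i,k\}$, the increasing function $S_i+S_k$ lies in $[\epsilon\hat m,2\hat m]$. Therefore
$$\int_{\mathrm{good}}\hat u/\hat S\le2\log(2/\epsilon)\lesssim1/\theta.$$
Cauchy–Schwarz gives $P\lesssim Q/\theta+P'$. For $N_0$ large, the term $N^{-2}P$ can be absorbed, and we obtain
$$\theta^2P+P'\lesssim Y. \tag{13}$$
Combining this with (10),
$$E+\langle u^+(t_1),m\rangle+\theta\sqrt{EP}\lesssim\sqrt{AY}+\beta Y. \tag{14}$$
It remains to show that $Y\lesssim A$.

**Step 3: Nearly linear test functions.** The measure $\theta\,\mathrm dv/v$ on $[\epsilon,1/\epsilon]$ has mass one. For $z>0$, define
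$$\psi_z(r)=r+\theta\int_\epsilon^{1/\epsilon}\Lambda_{vz}(r)\frac{\mathrm dv}v,\qquad\chi_z(r)=3r-\psi_z(r).$$
Both functions vanish at zero and have derivatives in $[1,2]$. Also $\psi_z(r)=z\psi_1(r/z)$, the function $\psi_z''$ is positive and decreasing, and
$$r\psi_1''(r)=\theta\Big[\frac1{(1+\epsilon r)^2}-\frac{\epsilon^2}{(r+\epsilon)^2}\Big].$$
It follows that
$$r\psi_z''(r)\ge\theta/10\qquad\text{when }\epsilon\le r/z\le1/\epsilon, \tag{15}$$
and that, for all $r\ge0$,
$$|\partial_z\psi_z'(r)|\le\theta/z,\qquad|\partial_z\psi_z(r)|\le\theta r/z. \tag{16}$$
Inequality (6) also holds with $F=\psi_{m_i/t}$. This follows by averaging over $v$, since the linear part cancels by (3).

**Step 4: An inequality on one link.** Label the endpoints of a link $e$ by $1,2$. Suppose that $Z_1,Z_2$ vanish at $t_0$ and satisfy
$$u_i\le\dot Z_i\le2u_i,\qquad|\nabla\dot Z|\le2|\nabla u|.$$
We claim that
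$$\int\frac{\omega_e(t)}{\omega_e}\nabla\dot Z\;\nabla\psi_{\hat m}(Z)\le(\nabla Z(t_1))^2+r_e,\qquad 
\int\frac{\omega_e(t)}{\omega_e}\nabla\dot Z\;\nabla\chi_{\hat m}(Z)\ge-r_e, \tag{17}$$
where $r_e=C(\alpha^2Q_e/\theta+\alpha\Phi_e\Phi'_e)$.

For any smooth $F$, differentiation gives
$$\nabla\dot Z\;\nabla F(Z)=\frac12\frac{\mathrm d}{\mathrm dt}\big[\nabla Z\,\nabla F(Z)\big]-\frac12\big[\dot Z_1B_F(Z_2;Z_1)+\dot Z_2B_F(Z_1;Z_2)\big].$$
For both choices of $F$ in (17), the first term on the right integrates to a number in $[0,(\nabla Z(t_1))^2]$.

For $F=\psi_{\hat m}$, the last bracket is nonnegative. At good times $\epsilon\le\hat Z/\hat m\le2$, so (15) bounds it below by an absolute multiple of $\theta(\hat u/\hat S)(\nabla Z)^2$. For $F=\chi_{\hat m}$, the bracket has the opposite sign.

The weight fluctuation changes either integrand by at most $4\alpha|\nabla u||\nabla Z|$. At good times, Young's inequality absorbs this into the bracket at total cost $O(\alpha^2Q_e/\theta)$. At other times, use $|\nabla Z|\le2\Phi_e$. This proves (17). By (13),
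$$\sum_e\omega_er_e\lesssim\beta Y. \tag{18}$$

In the next two steps, each vertex uses its own scale $m_i$, whereas (17) uses a common scale. Order the endpoints so that $m_1\ge m_2$. We compare the scales through
$$\theta m_2\log(m_1/m_2)\le\theta|\nabla_em|. \tag{19}$$
If endpoint $2$ is the ground, its contribution vanishes at either scale.

**Step 5: Bounding $I$.** Differentiate $\sum_iu_i^+\psi_{m_i}(S_i)$ and integrate over the window. Since $u^+\ge u/2$,
$$\frac I2\le2\langle u^+(t_1),m\rangle+\sum_e\int\omega_e(t)\,(u_1-u_2)\,[\psi_{m_1}(S_1)-\psi_{m_2}(S_2)].$$
By (16) and (19), replacing $m_2$ with $m_1$ changes the bracket by at most $\theta|\nabla_em|$. The total error is $O(\theta\sqrt{EP})$. Apply the first inequality in (17) with $Z=S$, followed by (14) and (18). This gives
$$I\lesssim\sqrt{AY}+\beta Y. \tag{20}$$

**Step 6: Bounding $Q$.** Apply (6) with
$$F=\psi_{m_i/t},\qquad W=W_i=\chi_{m_i}(Z_i),\qquad Z_i(t)=\int_{t_0}^t\psi_{m_i/s}(u_i(s))\,\mathrm ds,$$
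and sum over agents. Here $S_i\le W_i\le4S_i$ and $0\le\dot W_i\le4u_i$.

At a good time for a link, choose an endpoint $i$ with $S_i=\hat S$. Then $\epsilon\hat m\le m_i\le\hat m$, so $\epsilon\le t\hat u/m_i\le1/\epsilon$. By (15), the summed left side of (6) is at least an absolute multiple of $\theta Q$.

For the second term on the right, integration by parts and (16) give the upper bound
$$8\int\langle u,u^+\rangle+4\theta\int\frac{\langle S,u^+\rangle}t\lesssim I.$$
Here we used Hardy's inequality $\int\|S\|^2/t^2\le4I$. The third term is also $O(I)$, because $W_i(t)-W_i(t-\tau)\le8\tau u_i(t)$.

In the first term, the contribution of a link, divided by $\omega_e(t)$, is
$$W_1[\psi_{m_1/t}(u_2)-\psi_{m_1/t}(u_1)]+W_2[\psi_{m_2/t}(u_1)-\psi_{m_2/t}(u_2)].$$
Replace $m_2$ with $m_1$ throughout, including in the definitions of $Z_2$ and $W_2$. Put $\ell=\theta\log(m_1/m_2)$. By (16), the second bracket changes by at most $\ell|\nabla u|$, and $W_2$ changes by at most $4\ell m_2$. By (19), the whole expression changes by at most $12\theta|\nabla m||\nabla u|$.

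After this replacement, the expression equals $-\nabla\dot Z\,\nabla\chi_{\hat m}(Z)$, and $Z$ satisfies the hypotheses of Step 4. The second inequality in (17), together with (18), therefore yields
$$\theta Q\lesssim I+\theta\sqrt{EP}+\beta Y. \tag{21}$$

Equations (14), (20) and (21) give
$$Y\lesssim\sqrt{AY}+\beta Y.$$
For $\kappa_0$ small enough, $Y\lesssim A$. The proposition now follows from (10)–(13). ∎

### Proofs of Theorems 1 and 2

Let $a=(L_0^\dagger)_{jj}\ge1/(4d_{\max})$. Take $p$ from Lemma 1, and put $I=\int_0^\infty\|p\|^2$. By (4), it suffices to compare $I$ with $a$.

If $\phi_j=0$, the definition of $\|e_j-\mu\|_*$, applied to $|\phi|$, gives $\|\phi\|_1^2\le n^2a\,\mathcal E(\phi)$. Hence
$$\lambda_2\ge1/(n^2a). \tag{22}$$

*Grounded solutions.* Join $j$ to the ground by a link of constant weight $g\le1/(256a)$, to be chosen below. Put $T=n^2/g$. In this network, $\|e_j\|_*$ and $\|\mu\|_*$ are at most $2/\sqrt g$.

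Let $u$ be a grounded solution started from $e_j$ or $\mu$, and put $t_0=1/g\ge2\tau$. Lemma 2 gives
$$\|u\|\le1,\qquad V\le1,\qquad\int_0^{t_0}\mathcal E(u)^{1/2}\le\sqrt{2/g}.$$
In particular, $A(t_0)\lesssim1/g$.

Set $N=e^{\kappa_0/\alpha}$, which is at least $N_0$ when $\alpha_0$ is small. Cover $[t_0,T]$ by $\lceil2\log n/N\rceil$ windows, and apply Proposition 1 on each. We obtain
$$\int_0^t\|u\|^2+\mathcal E\Big(\int_0^tu\Big)\le\frac Kg\quad(t\le T),\qquad K=Cn^{C/N}\ge1. \tag{23}$$
The number $K$ depends on neither $g$ nor the schedule. Choose $g=1/(256Ka)$.

*Removing the ground.* Let $\mathcal P(t,s)\ge0$ be the fundamental matrix of the grounded equation, equal to zero for $t<s$. Every ungrounded solution $\xi$ satisfies
$$\xi(t)=\mathcal P(t,0)\xi(0)+g\int_0^\infty\mathcal P(t,s+\tau)e_j\,\xi_j(s)\,\mathrm ds. \tag{24}$$

Put $T_1=n/(4g)$. For a grounded solution from $e_j$, let $S=\int_0^{T_1}u$. By (23),
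$$S_j\le\langle\mu,S\rangle+\sqrt{a\,\mathcal E(S)}\le\frac1{4g}+\sqrt{aK/g}\le\frac1{2g}.$$
Apply (24) to $\xi=p+\mu\ge0$ and integrate its $j$th coordinate. This gives
$$g\int_0^{T_1}\xi_j\le\tfrac12+\tfrac12g\int_0^{T_1}\xi_j.$$
Hence $g\int_0^{T_1}|p_j|\le5/4$.

Now apply (24) to $p$. By (23), the initial term and the part of the integral with $s\le T_1$ have combined $L^2(0,T)$ norm at most $4\sqrt{K/g}$. Call the remaining part $\zeta$.

Taking $\xi=\mathbf 1_n$ in (24) shows that $g\int_0^\infty\mathcal P_{ij}(t,s+\tau)\,\mathrm ds\le1$. Jensen's inequality gives
$$\zeta_i(t)^2\le g\int_{T_1}^\infty\mathcal P_{ij}(t,s+\tau)\,p_j(s)^2\,\mathrm ds.$$
By (23) and Lemma 2(a), respectively,
$$\int_0^T\sum_i\mathcal P_{ij}(t,s+\tau)\,\mathrm dt\le n\|\mu\|_*\sqrt{K/g}\le\frac{2n\sqrt K}g,\qquad\int_{T_1}^\infty p_j^2\le\frac{4aI}{T_1}.$$
Therefore $\int_0^T\|\zeta\|^2\le32\sqrt K\,agI\le I/8$.

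Finally, (22) and Lemma 2(a) give $\int_T^\infty\|p\|^2\le4I/(\lambda_2T)\le I/2$. Consequently,
$$\sqrt{I/2}\le4\sqrt{K/g}+\sqrt{I/8}.$$
Thus $I\lesssim K^2a$. This is the upper bound in Theorem 1, with $\kappa_1=\kappa_0/2$ and $\alpha_0$ small enough.

*Lower bound.* Return to the ungrounded norm. Choose $T'\in[n^2a,2n^2a]$ with $\|p^+(T')\|^2\le I/(n^2a)$. By (22), $\|p^+(T')\|_*^2\le I$. Split the following integral at $a/32$, and use Cauchy–Schwarz and Lemma 2(a):
$$\sqrt a\le\sqrt I+\tfrac32\int_0^{T'}\mathcal E(p)^{1/2}\le\sqrt I+\tfrac38\sqrt a+3\sqrt{I\log(64n^2)}.$$
Hence $a\lesssim I\log n$, which completes the proof of Theorem 1.

Theorem 2 follows by inserting the upper bound for $\sigma_j$ and the lower bound for $\sigma_i$ into Lemma 3. ∎

### Proof of Lemma 4

Choose an upward link $e$ at $k$. Let $e=D^0\subset D^1\subset\dots\subset D^H$ be the nested diamond copies that contain it.

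If the binary digit of $h$ with value $2^{r-1}$ is one, then $D^{r-1}$ is the upper half of a branch of $D^r$. For each such $r$, multiply the weights in the lower half of that branch by $1-\alpha$. Multiply all other weights by $1+\alpha$. No upward link at $k$ is weakened, which proves the first assertion.

Put voltage one at $o$ and zero at all heights above $h$. The required probability is the voltage at $k$. By Rayleigh monotonicity, the total current is at most $(1+\alpha)2^H/(h+2)$.

At the bottom pole of $D^r$, its current splits between two branches. The branch containing $e$ has at least the resistance of the other, so it receives at most half.

If the corresponding digit is one, the weakened copy makes up at least half of that branch's nominal resistance to height $h+1$. The ratio of the branch resistances is then at least
$$\frac12\Big(1+\frac{1+\alpha}{1-\alpha}\Big)=\frac1{1-\alpha}.$$
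In this case the branch receives a fraction at most $\varrho/2$, where $\varrho=(2-2\alpha)/(2-\alpha)$.

Multiplying these fractions bounds the current through $e$ by $(1+\alpha)\varphi_h$. Since $e$ has weight $1+\alpha$, the voltage at $k$ is at most $\varphi_h$. Grouping the heights dyadically gives
$$\sum_h\varphi_h\le\frac12+\sum_{r\ge0}2^{-r}\varrho(1+\varrho)^r=\frac12+\frac{4(1-\alpha)}\alpha\le\frac4\alpha.$$
∎

### Proof of Theorem 3

We first take $\tau=0$ and describe the schedule in adjoint time.

*Clusters.* Start with a weighted graph on vertices $0,\dots,J$. Replace vertex $k$ by $n_k$ agents, and divide each weight $\omega_{kl}(t)$ equally among the $n_kn_l$ corresponding pairs. Take $n_1=1$, and call this agent $j$.

The vector $p+\mu$ is the law of a random walk started at $j$. Its cluster index jumps from $k$ to $l$ at rate $\omega_{kl}(t)/n_k$.

Suppose the walk is in cluster $k$ at some fixed time with probability at least $q$, and the total weight at $k$ never exceeds $\Omega$. It then occupies that cluster for a further time $n_k/\Omega$ with probability at least $q/e$. Since $\|p\|^2=\|p+\mu\|^2-1/n$, this finite interval alone gives
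$$\int\|p\|^2\ge\frac1\Omega\Big(\frac{q^2}{e^2}-\frac{n_k}n\Big). \tag{25}$$

Let $r_{1k}$ be the nominal effective resistance in the starting graph. Spreading a unit flow equally over each bundle of links preserves its energy. The triangle inequality therefore gives
$$\sqrt{(L_0^\dagger)_{jj}}\le\sum_k\frac{n_k}n\sqrt{r_{1k}}. \tag{26}$$

*The network.* Let $H=\lceil24/\alpha\rceil+5$. Take blocks $\ell=0,\dots,M$. Block $\ell$ is $D_H$ together with its entry link, with all weights multiplied by $2^{-(\ell+1)H}$. Its entry link starts at the top pole of the preceding block, or at vertex $0$ when $\ell=0$.

Number the block vertices $1,\dots,J$ by block and then by height, breaking ties arbitrarily. Set $n_k=R^{2(k-1)}$, for an integer $R\ge2$ chosen below. Put all remaining agents in cluster $0$.

The schedule has consecutive stages $1,\dots,J$. If $k$ belongs to block $\ell$, stage $k$ lasts $2^{\ell H}Rn_k$. During that stage, perturb block $\ell$ as in Lemma 4 for vertex $k$, and leave the other blocks nominal. If $k$ is a top pole, use nominal weights everywhere. Repeat the schedule periodically.

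*An ideal chain.* From $k$, run a walk with the stage-$k$ weights until it reaches a vertex of larger index. Kill it if it first crosses the block's entry link backward. Repeat from the new vertex.

At height $h<2^H$, one such step advances to height $h+1$ with probability at least $1/2$. It is killed with probability at most $\varphi_h$. Otherwise it ends at a later vertex of the same height. The chain therefore passes this height with probability at least
$$\frac1{1+2\varphi_h}\ge e^{-2\varphi_h}.$$
At the top pole, the resistance back through the entry link exceeds that of the next entry link. The chain thus enters the next block with probability at least $1/2$. Altogether, it passes a block with probability at least $\frac12e^{-8/\alpha}$.

*Timing errors.* Suppose the actual walk is at $k$, in block $\ell$, when stage $k$ begins. Consider its exit from the vertices of that block with index at most $k$. The mean exit time is at most their total cluster size times the resistance from $k$ through the entry link. This is at most $2^{O(H)}2^{\ell H}n_k$. By Markov's inequality, the walk fails to exit during the stage with probability at most $2^{O(H)}/R$.

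Suppose it exits to a vertex $l>k$ in block $\ell'$. Its jump rate there is at most $3\cdot2^{-\ell'H}/n_l$. The stages before $l$ last at most $2\cdot2^{\ell'H}n_l/R$ in total. Thus it leaves before stage $l$ with probability at most $6/R$.

A block has at most $4^H$ vertices. We can therefore choose $R=2^{O(H)}$ so that the actual walk passes each block on schedule with conditional probability at least $q_0=\frac14e^{-8/\alpha}$. Our choice of $H$ gives $q_0^2\,2^H\ge2$.

*Amplification.* Apply (25) at the bottom pole of block $M$, with $q=q_0^M$ and $\Omega=3\cdot2^{-MH}$. Suppose that
$$\log n\ge2^{CH}(M+1)$$
for a sufficiently large absolute constant $C$. Then (25) gives $\int\|p\|^2\gtrsim2^M$. Since $r_{10}=1$, equation (26) gives $(L_0^\dagger)_{jj}\le4$.

Take the largest admissible $M$. The variance ratio is then at least an absolute multiple of $n^{\exp(-\kappa_2/\alpha)}$, for a suitable $\kappa_2$. If no $M\ge0$ is admissible, this power is bounded, and any nominal network suffices.

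*Delay and risk.* Given $\tau\ge0$, multiply all weights by $s>0$ and slow the schedule by the factor $1/s$. After rescaling time, the delay is $s\tau$. As $s\to0$, solutions converge uniformly on the finite interval used in (25), and Assumption 2 eventually holds. Together with (4), this preserves the variance ratio up to an absolute factor.

All nominal variances tend to infinity as $s\to0$. For small $s$, equation (4) and Lemma 3 therefore give
$$\mathcal R^j_{i,\mathrm{const}}\lesssim\sigma_{0,j},\qquad\mathcal R^j_i\ge\sqrt{2/\pi}\,\sigma_j-c\gtrsim\sigma_j$$
for every $i\ne j$. ∎

### Proof of Proposition 2

Use the same cluster construction on a star with center $0$. Let $H=\lceil36/\alpha^2\rceil$, $J=2MH+1$ and $R=1000$. Leaf $k$ has size $n_k=R^{2(k-1)}$ and weight $\omega_k=2^{-(k-1)/H}$ to the center.

Stage $k$ lasts $Rn_k/\omega_k$. For $k\le J-2H$, replace the link $\{k,0\}$ during that stage by links $\{k,l\}$ of weight $\omega_k/H$, where $k+H<l\le k+2H$. Use nominal weights at all other times.

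Normalize a vector by $\phi_0=0$. The replacement changes its energy by
$$\frac{\omega_k}H\sum_l(\phi_l^2-2\phi_k\phi_l).$$
Since $\omega_k\le4\omega_l$, the absolute value of this change is at most
$$\big(4/H+2/\sqrt H\big)\mathcal E(\phi)\le\alpha\,\mathcal E(\phi).$$
This proves (5) on cluster-constant vectors. On zero-sum vectors supported in one cluster, the Laplacian acts as the cluster's total weight divided by its size. The same energy comparison, applied to the cluster's indicator, proves (5) there as well.

A walk at leaf $k\le J-2H$ when stage $k$ begins jumps during that stage with probability $1-e^{-R}$. It then waits at its destination $l$ until stage $l$ with probability at least $1-4/R$. Thus it completes $M$ such moves with probability at least $0.99^M$.

There are at most $MH$ possible final leaves, and each has total weight at most $2\cdot2^{-M}$ at all times. For one of them, (25) applies with $q=0.99^M/(MH)$. If $\log n\ge CMH$, equations (25) and (26) give
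$$\frac{\sigma_j^2}{\sigma_{0,j}^2}\gtrsim\frac{1.96^M}{(MH)^2}.$$
Take $M=\lfloor\log n/(CH)\rfloor$ and let $n$ be large. ∎
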